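\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newcommand{\Ex}{\mathbf{E}}
\newcommand{\Em}{\mathcal{E}_{\mathrm{miss}}}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}

\title{A Short Proof of the Throughput Optimality of Workload-Based Scheduling with Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a wireless downlink shared by long-lived and short-lived flows, with i.i.d.\ arrivals and channels and bounded file sizes. Liu, Ying and Srikant showed that \emph{workload-based scheduling with learning}, run with a good tie-breaking rule and a long enough learning period, stabilizes any traffic strictly inside the throughput region: the network chain, assumed irreducible and aperiodic, is positive recurrent, and the mean backlog has a finite limit. In this paper, we derive their theorem from one error estimate and a one-slot drift inequality, without an auxiliary scheduler, a multi-slot drift or a partition of the state space.
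\end{abstract}

\section{Introduction}
A base station that serves several users over fading channels has to weigh the backlog of each user against the present quality of its link. The MaxWeight algorithm of Tassiulas and Ephremides \cite{TE92,TE93} does so by serving the user for which queue length times link rate is largest. For a fixed set of users, this rule is throughput-optimal under very general conditions \cite{And04,ESP05}.

The picture changes when users arrive with finite files and leave once served. In \cite{VBS09}, van de Ven, Borst and Shneer show that MaxWeight can then be unstable under traffic that other algorithms support. In \cite{LYS}, Liu, Ying and Srikant propose Workload-based Scheduling with Learning (WSL), which pools the short-lived flows into one queue. The length of this queue is the number of slots needed to finish these flows at their best rates, and the best rates are estimated from recent observations. Their main result \cite[Theorem~3]{LYS} is that WSL is throughput-optimal if its tie-breaking rule is good and its learning period is long enough. Other work on flow-level dynamics treats multichannel networks \cite{LYS10}, delay-driven schedulers \cite{SV09,CWC17}, and schedulers that know the best channel state of each user \cite{AEJV}. Those results concern different models or algorithms, and the argument in \cite{LYS} is the only earlier proof of this theorem that we know.

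That argument has two stages. The first analyzes an idealized scheduler that knows the best rates, on three regions of the state space. The second compares WSL with the idealized scheduler over long frames. It discards the beginning of each frame, separates three situations according to the decisions of the two schedulers, and again treats three regions. Foster's criterion and a moment theorem for Markov chains finish the proof.

The contributions of this paper are as follows:
\begin{itemize}
\item We prove the theorem directly, for every good tie-breaking rule. All the losses of WSL are collected in one nonnegative random variable, and only its unconditional mean is estimated. The drift is then computed once, over one slot. The idealized scheduler, the frames, the regions and their thresholds are not needed. The only results that we quote are the basic limit theorems for countable Markov chains.

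\item We show by one union bound that the uniform and oldest-first tie-breaking rules are both good. This replaces two arguments in \cite{LYS} based on Chernoff bounds. It also covers the oldest-first rule with no cap on the ages, a cap that \cite{LYS} conjectures to be unnecessary.

\item At no extra cost, the number of arrivals per slot needs only a finite second moment instead of a bound. File sizes remain bounded.
\end{itemize}

Several ingredients are borrowed. The Lyapunov function is that of \cite{LYS}, and so is the idea of bounding the error in the estimated workload by separating old flows from recent arrivals. The method closest to ours is that of Neely \cite[Assumption~3 and Theorem~1]{Neely}, who bounds time-average backlogs when the MaxWeight decision is approximated in unconditional expectation, up to a constant plus a small multiple of the mean backlog. We follow this pattern, but do not invoke his theorem. Replacing a backlog by a delayed copy of itself, and passing from time averages to a stationary law, are standard devices. What we add is an error estimate of this form for WSL, and the observation that it makes the rest of the original analysis unnecessary.

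\section{Basic Model}
We use the model and most of the notation of \cite{LYS}.

{\bf Network Model:} In each slot $t=0,1,\ldots,$ one base station serves at most one flow. The initial state is arbitrary but fixed. Amounts of data and link rates are nonnegative integers.

{\bf Traffic Model:} There are two kinds of flows.
\begin{itemize}
\item {\bf Long-lived flows} form a fixed finite set $\mathcal L.$ Flow $l$ receives $X_l(t)$ new bits in slot $t,$ with mean $x_l.$

\item {\bf Short-lived flows} belong to a finite set $\mathcal K$ of classes. In slot $t,$ $\Lambda_k(t)$ flows of class $k$ arrive, with mean $\lambda_k,$ and they are present from slot $t+1.$ Their sizes are independent copies of a random variable $\hat F_k\in\{1,\ldots,F^{\max}\}.$ A flow departs when its last bit is sent.
\end{itemize}
The arrivals are i.i.d.\ over slots and independent of the channels. We assume that $X_l(t)$ and $\Lambda_k(t)$ have finite second moments; in \cite{LYS} they are bounded.

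{\bf Residual Size and Queue Length:} At the start of slot $t,$ let $\mathcal I(t)$ be the set of short-lived flows present, $I(t)$ their number, and $Q_j(t)$ the number of bits waiting for flow $j.$ The total backlog is
$$Z(t)=\sum_{l\in\mathcal L}Q_l(t)+\sum_{i\in\mathcal I(t)}Q_i(t).$$

{\bf Channel Model:} If flow $j$ is served in slot $t,$ up to $R_j(t)$ of its bits are sent. The rates are independent over flows and slots. The law of $R_l(t)$ depends only on $l,$ and that of $R_i(t)$ only on the class of $i.$ The largest possible value of $R_j(t)$ is the \emph{best rate} $R_j^{\max},$ where $1\le R_j^{\max}\le R^{\max}.$ Fix $q<1$ such that
$$\Pr\left(R_i(t)<R_i^{\max}\right)\le q$$
for all short-lived flows ($q=1-p_s^{\max}$ in \cite{LYS}). For the analysis, we keep drawing $R_i(t)$ after flow $i$ has departed. We write $\mathcal F_t$ for the history before slot $t.$ It determines the backlogs at time $t$ and is independent of the rates and arrivals from slot $t$ on.

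\section{Workload-based Scheduling with Learning}
In this section, we recall the algorithm of \cite{LYS}. Its parameters are a real number $\alpha>0$ and an integer $D\ge1,$ the learning period. For a short-lived flow $i$ first present in slot $b_i,$ the estimate of the best rate is
$$\tilde R_i^{\max}(t)=\max\left\{R_i(u):\max(t-D,b_i)\le u\le t\right\}.$$
The workload of flow $i$ is $w_i(t)=\lceil Q_i(t)/R_i^{\max}\rceil.$ The true and the estimated total workloads are\footnote{The formula in \cite{LYS} presupposes positive estimates. If a rate can be zero, we read a zero denominator as $1.$}
$$W_s(t)=\sum_{i\in\mathcal I(t)}w_i(t),\quad
\tilde W_s(t)=\sum_{i\in\mathcal I(t)}\left\lceil\frac{Q_i(t)}{\tilde R_i^{\max}(t)}\right\rceil,$$
so that $\tilde W_s(t)\ge W_s(t).$

\noindent{\bf Workload-based Scheduling with Learning:} Call $i\in\mathcal I(t)$ \emph{eligible} if $R_i(t)=\tilde R_i^{\max}(t)$ or $R_i(t)\ge Q_i(t).$ In every slot, a tie-breaking rule names an eligible flow as the \emph{candidate}. If there is none, an arbitrary flow of $\mathcal I(t)$ is the candidate. The base station then tests whether
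\begin{equation}
\alpha\tilde W_s(t)>\max_{l\in\mathcal L}Q_l(t)R_l(t),\label{eq:test}
\end{equation}
where an empty maximum is zero.
\begin{itemize}
\item If (\ref{eq:test}) is true, the candidate is served.
\item Otherwise, a long-lived flow attaining the maximum is served, if $\mathcal L$ is not empty.
\end{itemize}

{\bf Good tie-breaking rule:} Let $\Em(t)$ be the event that the rule names a flow $i$ with $\tilde R_i^{\max}(t)\ne R_i^{\max}.$ The rule is \emph{good} if for each $\delta>0$ and all sufficiently large $D$ there is an $N\ge0$ such that, for all $t\ge D,$
\begin{equation}
\Pr\left(\Em(t)\mid W_s(t-D)\right)\le\delta\ \text{ if }W_s(t-D)\ge N.\label{eq:good}
\end{equation}

\emph{Remark 1:} We let $N$ depend on $D.$ This can only enlarge the class of good rules, and it is the form of the property that is checked in \cite[Appendices C and D]{LYS}.

\emph{Remark 2:} The \emph{oldest-first} rule with cap $\bar\tau$ chooses uniformly among the eligible flows that maximize $\min\{\bar\tau,t-b_i\}.$ The \emph{uniform} rule is the case $\bar\tau=0.$ Appendix B shows that these rules are good for all $0\le\bar\tau\le\infty.$

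\section{Supportable Traffic}
Let $A_s(t)$ be the total workload of the flows that arrive in slot $t.$ It has a finite second moment, and its mean is
$$\bar\lambda=\sum_{k\in\mathcal K}\lambda_k\Ex\left[\left\lceil\hat F_k/\hat R_k^{\max}\right\rceil\right],$$
where $\hat R_k^{\max}$ is the best rate of class $k.$ Let $\mathbf C(t)=(R_l(t))_{l\in\mathcal L}$ and $\pi_{\mathbf c}=\Pr(\mathbf C(t)=\mathbf c),$ and write $R_{\mathbf c,l}$ for the $l$th entry of $\mathbf c.$ The traffic $x_l,\lambda_k$ is \emph{supportable} if there are numbers $p_{\mathbf c,l},\mu_{\mathbf c,s}\ge0$ such that, for all $l$ and $\mathbf c,$
\begin{gather}
x_l\le\sum_{\mathbf c}\pi_{\mathbf c}p_{\mathbf c,l}R_{\mathbf c,l},\qquad
\bar\lambda\le\sum_{\mathbf c}\pi_{\mathbf c}\mu_{\mathbf c,s},\label{eq:demand}\\
\mu_{\mathbf c,s}+\sum_{l}p_{\mathbf c,l}\le1.\label{eq:share}
\end{gather}
These are the necessary conditions for stability given in \cite[Theorem~1]{LYS}. We use them only as a definition.

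\section{Throughput Optimality of WSL}
We begin with the idea of the proof. In the test (\ref{eq:test}), the short-lived flows together claim the weight $\alpha\tilde W_s(t),$ and flow $l$ claims $Q_l(t)R_l(t).$ The slot goes to the largest claim,
$$\Psi(t)=\max\Big\{\alpha\tilde W_s(t),\ \max_l Q_l(t)R_l(t)\Big\}.$$
Let $\sigma(t)=1$ if there is a candidate and serving it would lower its workload, and $\sigma(t)=0$ otherwise. In the drift of a quadratic Lyapunov function, a long-lived flow delivers the weight that it claims, whereas the short-lived flows deliver $\alpha\sigma(t)W_s(t).$ The loss in slot $t$ is therefore at most $\alpha$ times
$$G(t)=\tilde W_s(t)-\sigma(t)W_s(t)\ \ge0.$$
Given the state at time $t,$ this gap can be large, since the stored estimates may all be wrong. This is the obstacle to a one-slot use of Foster's criterion. We avoid it by not conditioning on the state: the unconditional mean of $G(t)$ is at most a small fraction of $\Ex[W_s(t)]$ plus a constant.

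To speak of positive recurrence we need a Markov description of the network, and the proof works for any of them. A \emph{state chain} with step $T\ge1$ is an irreducible Markov chain $\mathbf Y(n)$ on a countable set such that $Z(nT)=z(\mathbf Y(n)),$ for a function $z\ge0$ whose sublevel sets $\{z\le b\}$ are finite.

The natural choice has $T=1.$ It records the queue lengths $Q_l(t)$ and, for each short-lived flow (without its label), its class, its residual size, its rates in the previous $D$ slots, and the data used to break ties, such as its capped age or its rank by age. As in \cite{LYS}, the tie-breaking data are assumed to fit into such a state, and irreducibility and aperiodicity are assumptions on the model.\footnote{For the rules of Remark 2, both properties hold on the states reachable from the empty network if a slot has no arrivals with positive probability. Indeed, a slot with no arrivals and all links at their best rates lowers any positive $Z,$ and leaves an empty network empty. Choices left arbitrary by WSL are taken to be possibly randomized functions of the state and the current rates.} The chain $\tilde{\mathbf M}(n)$ of \cite{LYS} records instead, over $T\ge D$ consecutive slots, the queue lengths and the number of flows with each class, residual size and estimate. Its sublevel sets are finite because $Z$ falls by at most $R^{\max}$ per slot. So it is a state chain whenever it is an irreducible Markov chain, as it is taken to be there.

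\begin{thm}[{\cite[Theorem~3]{LYS}}]\label{thm:main}
Suppose that $(1+\epsilon)x_l$ and $(1+\epsilon)\lambda_k$ are supportable for some $\epsilon>0.$ Fix $\alpha>0$ and a good tie-breaking rule. There is a $D_\epsilon$ such that WSL with any learning period $D\ge D_\epsilon$ satisfies
\begin{equation}
\sup_{n\ge1}\frac1n\sum_{t=0}^{n-1}\Ex[Z(t)]<\infty.\label{eq:average}
\end{equation}
If $\mathbf Y$ is any state chain, then it is positive recurrent and $\sup_t\Ex[Z(t)]<\infty.$ If $\mathbf Y$ is also aperiodic, then $\Ex[Z(nT)]$ converges. In particular, for an aperiodic chain with $T=1,$
$$\lim_{t\to\infty}\Ex\bigg[\sum_{l\in\mathcal L}Q_l(t)+\sum_{i\in\mathcal I(t)}Q_i(t)\bigg]$$
exists and is finite.
\end{thm}

\begin{IEEEproof}
Let $\gamma=\epsilon/(1+\epsilon)$ and
$$V(t)=\alpha W_s(t)^2+\sum_{l}Q_l(t)^2.$$
For each large $D,$ we find constants $\eta<\gamma,$ $B$ and $C$ such that for all $t\ge D,$
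\begin{gather}
\Ex[G(t)]\le\eta\,\Ex[W_s(t)]+C,\label{eq:gap}\\
\Ex[V(t+1)-V(t)]\le B+2\alpha C-2(\gamma-\eta)\Ex[\Psi(t)].\label{eq:drift}
\end{gather}
Summing (\ref{eq:drift}) over $t$ gives (\ref{eq:average}), which implies the other claims. All details are in Appendix A.
\end{IEEEproof}

\section{Conclusions and Discussions}
We have reduced the stability theorem for WSL to the estimate (\ref{eq:gap}). The proof also bears on the two questions raised at the end of \cite{LYS}.

\subsection{The choice of $D$}
Appendix A uses only (\ref{eq:good}) and the inequality $\delta+R^{\max}q^D<\gamma.$ For the uniform and oldest-first rules, Appendix B gives (\ref{eq:good}) with any $\delta>(2D+1)q^D.$ For these rules, the conclusions of Theorem~\ref{thm:main} therefore hold whenever
$$(R^{\max}+2D+1)\,q^D<\frac{\epsilon}{1+\epsilon}.$$
For fixed channel laws, a learning period of order $\log(1/\epsilon)$ thus suffices as $\epsilon\to0.$ We do not address which $D$ gives the least delay.

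\subsection{Unbounded arrivals and file sizes}
The numbers of arrivals enter the proof only through their first two moments. The bound on file sizes is used in (\ref{eq:waste}) and in Appendix B, where a large workload has to mean many flows. We have not removed it.

\section*{Appendix A: Proof of Theorem \ref{thm:main}}
Take $\delta=\gamma/2.$ Choose $D_\epsilon$ so that, for each $D\ge D_\epsilon,$ (\ref{eq:good}) holds with some $N$ and
$$\eta:=\delta+R^{\max}q^D<\gamma.$$
Fix such a $D$ and a slot $t\ge D.$ All expectations in Steps 1 and 2 are finite, since the initial state is fixed and the arrivals have finite second moments.

{\bf Step 1 (the gap):} Call the flows of $\mathcal I(t-D)$ \emph{old}. The flows that arrive in slots $t-D,\ldots,t-1$ bring a total workload $A$ of mean $D\bar\lambda.$ The workload of a flow never grows, and one service lowers it by at most one. Hence
\begin{equation}
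W_s(t-D)-D\le W_s(t)\le W_s(t-D)+A.\label{eq:lag}
\end{equation}
We bound the two parts of $G=(\tilde W_s-W_s)+(1-\sigma)W_s$ on every sample path.

For an old flow $i,$ let $\mathcal U_i$ be the event that $R_i(u)<R_i^{\max}$ for all $t-D\le u\le t.$ Each flow of $\mathcal I(t)$ contributes at most $Q_i(t)\le R^{\max}w_i(t)$ to $\tilde W_s(t).$ It contributes exactly $w_i(t)$ if it is old and $\mathcal U_i$ does not occur. So
\begin{equation}
\tilde W_s(t)-W_s(t)\le R^{\max}\Big(A+\sum_{i\text{ old}}w_i(t-D)1_{\mathcal U_i}\Big).\label{eq:over}
\end{equation}

Let $\mathcal S$ be the event that no flow of $\mathcal I(t)$ has its best rate in slot $t.$ A flow at its best rate is eligible. Thus, outside $\mathcal S\cup\Em(t),$ the candidate $i$ is eligible and its estimate is correct. Then $R_i(t)=R_i^{\max}$ or $R_i(t)\ge Q_i(t),$ and in both cases $\sigma(t)=1.$ By (\ref{eq:lag}) and $W_s(t)\le F^{\max}I(t),$
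\begin{multline}
(1-\sigma(t))W_s(t)\\
\le W_s(t-D)1_{\Em(t)}+A+F^{\max}I(t)1_{\mathcal S}.\label{eq:waste}
\end{multline}

Independence of the rates gives $\Pr(\mathcal U_i\mid\mathcal F_{t-D})\le q^D$ and $\Pr(\mathcal S\mid\mathcal F_t)\le q^{I(t)}.$ Also $nq^n\le q+\cdots+q^n\le1/(1-q)$ for all $n,$ and (\ref{eq:good}) gives
$$\Ex\left[W_s(t-D)1_{\Em(t)}\right]\le\delta\,\Ex[W_s(t-D)]+N.$$
Adding (\ref{eq:over}) and (\ref{eq:waste}) and taking expectations, we get
$$\Ex[G(t)]\le\eta\,\Ex[W_s(t-D)]+C_0,$$
where $C_0=N+(R^{\max}+1)D\bar\lambda+F^{\max}/(1-q).$ By (\ref{eq:lag}), this proves (\ref{eq:gap}) with $C=C_0+\eta D.$

{\bf Step 2 (the drift):} Put $\mu_s(t)=\sigma(t)$ if the candidate is served and $\mu_l(t)=R_l(t)$ if flow $l$ is served, and let these quantities be zero otherwise. Then
\begin{align*}
W_s(t+1)&=W_s(t)-\mu_s(t)+A_s(t),\\
Q_l(t+1)&\le(Q_l(t)-\mu_l(t))^++X_l(t).
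\end{align*}
The second line holds whether or not bits can be sent in the slot of their arrival. For $y,\mu,a\ge0,$
$$\left((y-\mu)^++a\right)^2\le y^2+2y(a-\mu)+a^2+\mu^2.$$
We now omit the argument $t.$ Since the arrivals in slot $t$ are independent of $\mathcal F_t,$
\begin{align}
\Ex[V(t+1)-V(t)]\le B&+2\Ex\Big[\alpha W_s\bar\lambda+\sum_lQ_lx_l\Big]\nonumber\\
&-2\Ex\Big[\alpha W_s\mu_s+\sum_lQ_l\mu_l\Big],\label{eq:square}
\end{align}
with $B=\alpha(\Ex[A_s^2]+1)+\sum_l\Ex[X_l^2]+(R^{\max})^2.$

Take $p_{\mathbf c,l}$ and $\mu_{\mathbf c,s}$ that support the traffic scaled by $1+\epsilon.$ We use (\ref{eq:demand}) with the independence of $\mathbf C(t)$ and $\mathcal F_t,$ and then (\ref{eq:share}) with $\alpha W_s\le\Psi$ and $Q_lR_l\le\Psi$:
\begin{multline}
(1+\epsilon)\Ex\Big[\alpha W_s\bar\lambda+\sum_lQ_lx_l\Big]\\
\le\Ex\Big[\alpha W_s\mu_{\mathbf C,s}+\sum_lQ_lR_lp_{\mathbf C,l}\Big]\le\Ex[\Psi].\label{eq:in}
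\end{multline}
For the service term, on every sample path,
\begin{equation}
\alpha W_s\mu_s+\sum_lQ_l\mu_l\ge\Psi-\alpha G,\label{eq:out}
\end{equation}
because the left side equals $\Psi-\alpha G$ when (\ref{eq:test}) is true and equals $\Psi$ when it is false. By (\ref{eq:gap}), $\alpha\Ex[G]\le\eta\Ex[\Psi]+\alpha C.$ Substituting (\ref{eq:in}) and (\ref{eq:out}) into (\ref{eq:square}), with $1/(1+\epsilon)=1-\gamma,$ gives (\ref{eq:drift}).

Since $V\ge0,$ summing (\ref{eq:drift}) yields, for $n>D,$
$$2(\gamma-\eta)\sum_{t=D}^{n-1}\Ex[\Psi(t)]\le\Ex[V(D)]+n(B+2\alpha C).$$
Finally, $\sum_iQ_i\le R^{\max}W_s\le R^{\max}\Psi/\alpha,$ and $\Ex[Q_l]\Ex[R_l]=\Ex[Q_lR_l]\le\Ex[\Psi]$ with $\Ex[R_l]>0.$ So $\Ex[Z(t)]$ is at most a constant times $\Ex[\Psi(t)],$ and (\ref{eq:average}) follows.

{\bf Step 3 (the chain):} We quote the following facts about an irreducible chain with transition matrix $P$ on a countable set \cite[Theorems 1.7.7, 1.8.3 and 1.10.2]{Norris}. The averages $\nu_n(y')=\frac1n\sum_{j<n}P^j(y,y')$ converge to $\nu(y'),$ the reciprocal of the mean return time to $y'.$ If $\nu$ is not identically zero, then the chain is positive recurrent, and $\nu$ is its stationary law and is positive everywhere. If the chain is also aperiodic, then $P^n(y,y')\to\nu(y').$

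Let $\mathbf Y$ be a state chain started at $y.$ Since $\sum_{j<n}Z(jT)\le\sum_{t<nT}Z(t),$ (\ref{eq:average}) provides an $H>0$ such that $\sum_{y'}\nu_n(y')z(y')\le H$ for all $n.$ By Markov's inequality, each $\nu_n$ gives mass at least $1/2$ to the finite set $\{z\le2H\}.$ Hence so does $\nu,$ and the chain is positive recurrent. By Fatou's lemma, $\sum_{y'}\nu(y')z(y')\le H.$

Stationarity gives $P^n(y,y')\le\nu(y')/\nu(y).$ Therefore
$$\Ex[Z(nT)]=\sum_{y'}P^n(y,y')z(y')\le H/\nu(y).$$
As $Z(t)\le Z(nT)+TR^{\max}$ for $(n-1)T<t\le nT,$ we get $\sup_t\Ex[Z(t)]<\infty.$ In the aperiodic case, the same bound on $P^n$ and dominated convergence give $\Ex[Z(nT)]\to\sum_{y'}\nu(y')z(y')\le H.$ \hfill$\square$

\section*{Appendix B: The Uniform and Oldest-first Tie-breaking Rules}
Theorem~\ref{thm:main} does not depend on this appendix, which checks its hypothesis for the rules of Remark 2.

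\begin{prop}
Let $0\le\bar\tau\le\infty$ and $t\ge D.$ Under the oldest-first rule with cap $\bar\tau,$ if $n=I(t-D)\ge2D,$ then
$$\Pr\left(\Em(t)\mid\mathcal F_{t-D}\right)\le(2D+1)q^D+\frac{2D^2\sum_k\lambda_k}{n+1}.$$
Consequently, the uniform and oldest-first rules are good.
\end{prop}

\begin{IEEEproof}
Condition on $\mathcal F_{t-D}$ and on the arrivals in slots $t-D,\ldots,t-1.$ There are $n$ old flows and, say, $m$ new ones. Rank all of them, whether or not they are still present at time $t,$ by decreasing $\min\{\bar\tau,t-b_i\},$ and settle ties by an independent uniform permutation of the $n+m$ flows. We may realize the rule in slot $t$ by naming the first flow in this ranking that is present and eligible. Let $\mathcal J$ consist of the first $2D$ flows. It is independent of the rates in slots $t-D,\ldots,t.$ Consider three events.
\begin{itemize}
\item \emph{Some new flow is in $\mathcal J.$} Every old flow that precedes a new flow in the permutation also precedes it in the ranking. The number of such old flows is uniform on $\{0,\ldots,n\}.$ So this event has probability at most $2Dm/(n+1).$

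\item \emph{Some old flow of $\mathcal J$ never has its best rate in slots $t-D,\ldots,t.$} This has probability at most $2Dq^D.$

\item \emph{No flow of $\mathcal J\cap\mathcal I(t)$ has its best rate in slot $t.$} At most one flow departs per slot, so this set has at least $D$ members. It is independent of the rates in slot $t,$ so the probability is at most $q^D.$
\end{itemize}
If none of these occurs, then $\mathcal J$ contains a flow that is present and eligible. The candidate then lies in $\mathcal J,$ is old, and has a correct estimate. Adding the three bounds and using $\Ex[m]=D\sum_k\lambda_k$ proves the inequality.

Since $n\ge W_s(t-D)/F^{\max},$ condition (\ref{eq:good}) holds for any $\delta>(2D+1)q^D$ once $N$ is large enough. As $(2D+1)q^D\to0$ when $D\to\infty,$ the rule is good.
\end{IEEEproof}

\end{document}
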